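# FACTORIZATIONS OF THE LIKELIHOOD AND ONE-PASS ESTIMATION OF RESTRICTED POISSON AND NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

A smooth parametrization $(u_1,\dots,u_k)$ of the means of $n$ independent one-parameter natural exponential populations is called a factorization if the $u_j$'s, which may be vectors, vary independently and the likelihood is a product of functions of the separate $u_j$'s. All factorizations are determined. Apart from three exceptional types of pairs, only Poisson populations and normal populations with known variances can be coupled. Their factorizations, and those of the multinomial likelihood, are built on forests from two kinds of nodes, confocal and bilinear. As an application we find all polyhedral restrictions with nonempty interior on Poisson and normal means for which the maximum likelihood estimate is obtained by turning the violated inequalities into equalities. The estimate is given by a product formula which contains Shaked's formula for starshaped Poisson means.

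*Key words and phrases.* Likelihood factorization, order restricted inference, starshaped means, elliptic coordinates, variance functions.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent. Let $X_i$ have density $\exp\{\theta_ix-\kappa_i(\theta_i)\}$ with respect to a nondegenerate measure, where $\theta_i$ ranges over the interior of the natural parameter interval. Denote the means by $\mu_i=\kappa_i'(\theta_i)$, the variances by $V_i(\mu_i)$, and the open box of possible mean vectors by $\mathcal M$. If several observations are taken from a population, $X_i$ is their total. With $\kappa=\sum\kappa_i$, the log likelihood of an observed vector $g$ is $\ell(\mu;g)=\theta\cdot g-\kappa(\theta)$.

A *parametrization* is a $C^2$ diffeomorphism $u=(u_1,\dots,u_k)\mapsto\mu(u)$ from a product of connected open sets $U_j\subset\mathbb R^{d_j}$ onto an open subset of $\mathcal M$. It is *global* if it is onto $\mathcal M$. It is a *factorization*, with *factors* $u_j$, if
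$$\ell(\mu(u);g)=\sum\nolimits_j\ell_j(u_j;g)\qquad\text{for all }g.$$
Equivalently, $\theta$ and $\kappa$ are *additive*, that is, sums of functions of single factors. One factorization is *derived* from another if it is obtained by merging factors, restricting their ranges and reparametrizing them separately.

Shaked (1979) found the maximum likelihood estimate (m.l.e.) of Poisson or normal means when each mean is known to be at least a weighted average of the preceding ones. His solution needs only one pass through the restrictions. Each inequality that the data violate is imposed as an equality, and the others are dropped. He discussed why these two families yield explicit solutions, and conjectured that the rule extends to geometric and gamma populations. Dykstra and Robertson (1982) treated the multinomial version, in which the ratios of successive partial sums factorize the likelihood and each restriction bounds one ratio. This suggests two questions. What are all the factorizations of the likelihood? Which restrictions can be handled in one pass?

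Theorems 2.1 and 3.1 answer the first question for arbitrary, possibly different, populations and for factors of any dimensions. Theorem 4.1 answers the second for linear inequalities on Poisson and normal means. When the inequalities can all be tight at one point of $\mathcal M$, the one-pass restrictions are exactly the bounds on distinct scalar factors. They include continuous families in which every inequality involves every mean. Theorem 4.2 shows that for other populations such overlap is severely limited. Sections 5 and 6 contain a discussion, an example and an application.

Factorizations of exponential families have been studied mainly in connection with mixed parametrizations and cuts, that is, with products of a marginal and a conditional likelihood. See Barndorff-Nielsen (1976, 1978), Barndorff-Nielsen and Blæsild (1983), and Cox and Wermuth (1999). Here no form is prescribed for the factors.

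The confocal coordinates that appear below are classical in geometry and go back to Jacobi and Neumann. Trees of them are the coordinates in which the Hamilton–Jacobi equation separates on spheres and Euclidean spaces (Kalnins and Miller (1986); see also Schöbel and Veselov (2015)). The closest earlier result known to us is Theorem 3.1 of Bobenko, Schief, Suris and Techter (2017), which says that an orthogonal coordinate system of product form is confocal when no partial derivative vanishes. After a square root transformation, this is the case of our Theorem 3.1 in which all populations are Poisson, all factors are scalar, and every mean depends on every factor. Related algebraic structures occur in Mirandola and Zémor (2015) and Púček (2023). None of these results is used in our proofs.

**2. Factorizations for general populations.** Write $V(\mu)$ for the diagonal matrix of variances and $\langle a,b\rangle_\mu=\sum_iV_i(\mu_i)a_ib_i$. The functions $V_i$ are real analytic.

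We use the following theorem of Morris (1982). If $V_i''$ is constant then, after an affine change of $X_i$ and a shift of $\theta_i$, one of three cases holds:

- $V_i''=0$, and the population is Poisson or normal with variance 1;
- $V_i''=-2/N$, and it is binomial with $N$ trials;
- $V_i''=2/N$ with $N>0$, and $\kappa_i=-N\log\varphi$, where $\varphi(\theta)$ is one of
$$1-e^\theta\quad(\theta<0),\qquad-\theta\quad(\theta<0),\qquad\cos\theta\quad(|\theta|<\pi/2).\tag{2.1}$$

The last three are the negative binomial, gamma and generalized hyperbolic secant families. These standard forms are used throughout.

We first relate factorization to estimation. A parametrization is a factorization exactly when the unrestricted estimate of each factor solves the likelihood equation for that factor, whatever values are assigned to the others. This is an exact form of a property that holds approximately for orthogonal parameters (Cox and Reid (1987); see also Lindsey (1996), Chapter 6). Let $A_j(u)$ be the column space of the Jacobian matrix $\partial_j\theta=\partial\theta/\partial u_j$.

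PROPOSITION 2.1. *A parametrization is a factorization if and only if, for each $j$,*
$$\partial_j\theta(u)^T\,[\mu(\tilde u)-\mu(u)]=0\qquad\text{whenever }\tilde u_j=u_j.\tag{2.2}$$
*In this case $A_j(u)$ is the space of all vectors $a$ for which $a\cdot\mu$ is constant on the level set of $u_j$ through $\mu(u)$.*

PROOF. The left side of (2.2) is the score for $u_j$ at $u$ when $g=\mu(\tilde u)$. In a factorization it equals the score at $\tilde u$, which is zero.

Conversely, assume (2.2). The level set has dimension $n-d_j$ and $A_j(u)$ has dimension $d_j$. This gives the last assertion, and shows that $A_j(u)$ depends only on $u_j$. For $l\ne j$ the mixed derivatives $\partial_j\partial_l\theta$ therefore lie in $A_j\cap A_l=\{0\}$. Differentiating (2.2) gives $\partial_j\theta\cdot\partial_l\mu=0$, so $\partial_j\partial_l\kappa=\partial_j\theta\cdot\partial_l\mu+\mu\cdot\partial_j\partial_l\theta=0$. Thus $\theta$ and $\kappa$ are additive. □

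Fix a factorization and a point $p=\mu(u^0)$, and put $A_j=A_j(u^0)$. Since $\partial_l\mu=V\partial_l\theta$, the sum $\mathbb R^n=A_1\oplus\dots\oplus A_k$ is orthogonal for $\langle\,,\rangle_p$. Call it the *decomposition at $p$*, and call the $A_j$'s its *blocks*.

If only $u_j$ is moved from $u^0$, then by (2.2) $a\cdot(\mu-p)=0$ for every $a$ in another block. Hence $\mu=p+V(p)a_j$ with $a_j\in A_j$. The map $u_j\mapsto a_j$ is an injective immersion between spaces of equal dimension, so $a_j$ can serve as the $j$th factor. Additivity now gives the analytic *standard form*
$$\theta(\mu)-\theta(p)=\sum\nolimits_j\big[\theta(p+V(p)a_j)-\theta(p)\big].\tag{2.3}$$

Before stating Theorem 2.1 we describe its exceptional case. An *exceptional pair* consists of a binomial population with $N$ trials and success probability $\pi$, and a population (2.1) with the same $N$ and natural parameter $\theta$. Its likelihood is
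$$[\pi\varphi(\theta)]^{g_1}[(1-\pi)\varphi(\theta)]^{N-g_1}e^{\theta g_2}.$$
The kernel $\varphi(u+v)$ has rank two. Take any representation
$$\varphi(u+v)=f_1(u)h_1(v)+f_2(u)h_2(v)$$
by positive smooth functions, on a rectangle where $u+v$ stays in the range (2.1). Every such representation comes from $1-e^ue^v$, $-u-v$ or $\cos u\cos v-\sin u\sin v$ by a change of basis. Set
$$\theta=u+v,\qquad\pi=f_1(u)h_1(v)/\varphi(u+v).\tag{2.4}$$
The log likelihood is then additive. Moreover,
$$(f_1f_2'-f_2f_1')(h_1h_2'-h_2h_1')=\varphi\varphi''-\varphi'^2<0,$$
so $\log[\pi/(1-\pi)]$ has a nonvanishing derivative along each line $u+v=\text{const}$. Thus (2.4) is a factorization. For example, the representation $-u-v$ gives the cause-specific failure rates $-u$ and $-v$ of two competing exponential risks.

THEOREM 2.1. *Every factorization is derived from a product of factorizations of disjoint groups of populations, the groups being of the following kinds:*

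(a) *the group of all the Poisson and normal populations;*

(b) *exceptional pairs, each factorized as in (2.4);*

(c) *single populations.*

PROOF. At a point $\mu(u)$ let $P^{(j)}$ be the matrix of the Euclidean projection on $V^{1/2}A_j(u)$. Then $\sum_jP^{(j)}=I$. Say that distinct indices $i,i'$ are *linked by $j$* if they are joined by a path of nonzero entries of $P^{(j)}$.

Merge all factors other than $u_j$ and apply Identity A.1 of the Appendix. It gives $\sum_iV_i''\alpha_i^2\beta_i^2=0$ for $\alpha$ in the range and $\beta$ in the kernel of $P^{(j)}$. By polarization in $\alpha$ and in $\beta$, the form $\sum_iV_i''z_i^2$ vanishes on the span $Z$ of the vectors $(\alpha_i\beta_i)_i$.

A vector $w$ is orthogonal to $Z$ if and only if $\operatorname{diag}(w)$ commutes with $P^{(j)}$, that is, if and only if $w_i=w_{i'}$ for all linked $i,i'$. So $Z$ contains the difference of the unit vectors of any two linked indices, and
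$$V_i''(\mu_i)+V_{i'}''(\mu_{i'})=0\qquad\text{if }i,i'\text{ are linked.}\tag{2.5}$$
Indices linked at $p$ remain linked near $p$. Hence both terms of (2.5) are constant, locally and then everywhere by analyticity. If three indices are linked by the same $j$, all three constants are zero.

Now work at $p$, and let population $i$ be neither Poisson nor normal. If $i$ is linked by $j$ to $i'$, then $\{i,i'\}$ is an exceptional pair and $j$ links it to no third index. Thus $P^{(j)}_{ii'}\ne0$, and so $P^{(l)}_{ii'}\neq0$ for some $l\ne j$. The coordinate plane of $\{i,i'\}$ is invariant under $P^{(j)}$ and $P^{(l)}$. Their ranges meet it in two orthogonal lines, neither of which is an axis, and all the other projections vanish on it.

We have therefore a partition into groups $G$ of the three kinds such that each $A_j$ is the direct sum of subspaces $A_j^G$ supported on the groups. By (2.3), the means in $G$ depend only on the components $a_j^G$.

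Regard $\kappa$ as a function of $(a_1,\dots,a_k)$, and write $\kappa(a_j)$ for its value when the other factors are zero. The function $\kappa-\kappa(0)-\sum_j[\kappa(a_j)-\kappa(0)]$ vanishes. It is the sum of the corresponding functions for the groups, which depend on disjoint sets of variables and vanish at the origin. So each of them vanishes, and the log likelihood of each group is additive.

For a single population nothing more is needed. For group (a), Proposition 3.1 below shows that we have a factorization. For a pair, (2.3) expresses the natural parameter of the second population as $u+v$, where $u$ and $v$ are reparametrizations of the two factors, because neither line is an axis. Additivity of $\log\pi\varphi$ and $\log(1-\pi)\varphi$ then gives (2.4). Merging the $a_j^G$ over $G$ and restricting ranges returns the given factorization. □

**3. The Poisson and normal factorizations.** In this section the populations $i\in\mathcal P$ are Poisson and the remaining ones, $i\in\mathcal N$, are normal. Either set may be empty. Fix $p\in\mathcal M$ and write $\langle\,,\rangle$ for $\langle\,,\rangle_p$. The standard form is
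$$\mu_i=p_i\prod\nolimits_j(1+a_{ji}),\quad i\in\mathcal P;\qquad\mu_i=p_i+\sum\nolimits_ja_{ji},\quad i\in\mathcal N.\tag{3.1}$$
Define a product of vectors by $(ab)_i=a_ib_i$ on $\mathcal P$ and $(ab)_i=0$ on $\mathcal N$. It is commutative and associative, and $\langle ab,c\rangle$ is symmetric in $a,b,c$. An orthogonal decomposition of $\mathbb R^n$ is *admissible* if $\langle ab,c\rangle=0$ for vectors from any three distinct blocks. Equivalently,
$$A_jA_l\subset A_j+A_l,\qquad j\ne l.\tag{3.2}$$

PROPOSITION 3.1. *The log likelihood under (3.1) is additive near the origin if and only if the decomposition is admissible. In this case (3.1) is a global factorization on the ranges $U_j=\{a\in A_j:a_i>-1\text{ for }i\in\mathcal P\}$, and for $g\in\mathcal M$ each $\ell_j(\cdot\,;g)$ is strictly concave.*

PROOF. Clearly $\theta$ is additive. Expand $\kappa=\sum_{\mathcal P}\mu_i+\frac12\sum_{\mathcal N}\mu_i^2$. The terms involving two factors are $\langle a_j,a_l\rangle$, and those involving $h\ge3$ factors are $\langle a_{j_1}\cdots a_{j_{h-1}},a_{j_h}\rangle$. Additivity therefore implies admissibility. Conversely, by (3.2) and induction, a product of vectors from distinct blocks lies in the sum of these blocks, so all these terms vanish. Up to a constant,
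$$\ell_j(a;g)=\sum\nolimits_{\mathcal P}[g_i\log(1+a_i)-p_ia_i]+\sum\nolimits_{\mathcal N}[(g_i-p_i)a_i-\tfrac12a_i^2].$$
For $g\in\mathcal M$ this function has a negative definite Hessian, and it tends to $-\infty$ at the boundary of $U_j$ and at infinity. So $\sum\ell_j$ has a unique critical point $\hat a(g)$.

Let $Q$ be the Jacobian matrix of (3.1) at $a$. If $g=\mu(a)$, then $a=\hat a(g)$ and the Hessian there is $-Q^TV^{-1}Q$. Thus (3.1) is injective and $Q$ is everywhere nonsingular. For arbitrary $g\in\mathcal M$ the equation $Q^TV^{-1}(g-\mu)=0$ at $\hat a(g)$ gives $\mu=g$. Hence (3.1) is onto. □

We now construct the factorizations that will be shown to exhaust all possibilities. Take a rooted forest whose vertices are the Poisson populations and some further vertices, called *nodes*. The Poisson populations have no children and are not roots. A node that is not a root is *inner*, and has $r\ge2$ children.

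Split the space of normal means into orthogonal subspaces, one for each root. At a given root let $y$ be the corresponding component of the vector of normal means, and let $q\ge0$ be its dimension. A root may have any number $r\geq 0$ of children, provided $r+q\ge1$. At inner nodes put $q=0$.

At a given node let $M_s$ be the total of the Poisson means at or below its $s$th child. Put $m_s=M_s$ at a root and $m_s=M_s/(M_1+\dots+M_r)$ at an inner node. Call $(m_1,\dots,m_r,y)$ the *local parameter*. Each Poisson mean is the product of the $m_s$'s on the path leading to it, and $\kappa$ is the sum over the roots of $\sum m_s+\frac12|y|^2$. So the local parameters form a global factorization. Each local parameter is now split in one of two ways.

*Confocal nodes* ($q\le1$). Choose constants $t_1<\dots<t_r$ and define
$$F(z)=\sum_{s=1}^r\frac{m_s}{t_s-z}-\omega(z),\tag{3.3}$$
where $\omega=0$ at an inner node, $\omega=1$ at a root with $q=0$, and $\omega(z)=y-z$ at a root with $q=1$. The factors are the zeros $u_j$ of $F$.

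The function $F$ increases between its poles. It has one zero in each interval $(t_s,t_{s+1})$. At a root it also has one in $(-\infty,t_1)$, and if $q=1$ it has one in $(t_r,\infty)$ as well. When $r=0$ the only zero is $y$. Thus $F(z)=\pm\prod_j(z-u_j)/\prod_s(z-t_s)$. By partial fractions, every choice of one $u_j$ in each of these intervals comes from exactly one local parameter, and
$$m_s=\frac{\prod_j|t_s-u_j|}{\prod_{s'\ne s}|t_s-t_{s'}|}.\tag{3.4}$$
Expansion at infinity gives $\sum m_s=\sum t_s-\sum u_j$ at a root with $q=0$. At a root with $q=1$ it gives
$$y=\sum u_j-\sum t_s,\qquad\sum m_s+\tfrac12y^2=\tfrac12\Big(\sum u_j^2-\sum t_s^2\Big).\tag{3.5}$$
Hence $\theta$ and $\kappa$ are additive in the $u_j$'s.

*Bilinear nodes.* Regard the local parameter as the mean vector of $r$ Poisson and $q$ normal populations, and fix a value $(m^0,y^0)$. At a root take any decomposition $\mathbb R^{r+q}=A\oplus B$ that is orthogonal at this value. At an inner node decompose instead the subspace $\{a:\sum m_s^0a_s=0\}$. The two factors are $a\in A$ and $b\in B$, with $a_s,b_s>-1$, and
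$$m_s=m_s^0(1+a_s)(1+b_s),\qquad y=y^0+a^{\mathcal N}+b^{\mathcal N},$$
where the superscript denotes the normal part. This factorizes the local parameter globally by Proposition 3.1. At an inner node, apply the proposition with the constant vectors as a third block.

A factorization in which every node is confocal or bilinear will be called a *forest system*. It is global.

THEOREM 3.1. *Every factorization for Poisson and normal populations is derived from a forest system. If all its factors are scalar, all the nodes can be taken to be confocal.*

PROOF. The decomposition at $p$ is admissible. By (2.3) and Proposition 3.1, the given factorization is derived from any global factorization with the same decomposition. Merging factors adds their blocks. It is therefore enough to find a forest system whose decomposition at $p$ refines the given one.

Split blocks as long as Lemma A.1(a) permits. By Lemma A.1(b), the resulting blocks can be grouped into *units*, each a line or a sum of two blocks, such that for distinct units $D,E$
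$$de=\psi_D(e)\,d+\psi_E(d)\,e,\qquad d\in D,\ e\in E,\tag{3.6}$$
with linear functionals $\psi_D,\psi_E$. Let the *support* $S(D)$ be the set of $i\in\mathcal P$ at which some vector of $D$ is nonzero.

*Step 1. Two units.* Up to interchanging $D$ and $E$, there are three cases.

(i) Both functionals in (3.6) vanish. Then the supports are disjoint.

(ii) $\psi_E$ vanishes on $D$ but $\psi_D$ does not vanish on $E$. Write $D\prec E$. Here $de=\psi_D(e)d$. So the vectors of $D$ have no normal part, each $e\in E$ equals the constant $\psi_D(e)$ on $S(D)$, and $\emptyset\ne S(D)\subset S(E)$. From $\langle d,e\rangle=0$ we get $\sum p_id_i=0$. In particular, a nonzero $d\in D$ is not constant on $S(D)$.

(iii) Neither functional vanishes. Write $D\sim E$. Choose $d,e$ with $de=\alpha d+\beta e$ and $\alpha\beta\ne0$. Then $(d_i-\beta)(e_i-\alpha)=\alpha\beta$ on $\mathcal P$, so $e_i\ne\alpha$ there. If $d'\in D$ and $\psi_E(d')=0$, then $d'e=\alpha d'$, which forces $d'=0$. So $D$ is a line, and so is $E$. They have the same support, which is nonempty because $de\ne0$, and on it
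$$\alpha/e_i+\beta/d_i=1.$$
Consequently $d$ is constant on a subset of the support if and only if $e$ is.

*Step 2. The forest.* Suppose $D\sim D'\sim D''$ with $D\ne D''$. The three supports coincide. If $D\prec D''$, the vectors of $D''$, and hence those of $D$, would be constant on the support, contrary to (ii). The same argument excludes $D''\prec D$. So $\sim$, together with equality, is an equivalence relation.

Suppose $D\sim D'$ and $D\prec E$. Then $D'$ and $E$ are inequivalent and their supports meet. If $E\prec D'$, the vectors of $D'$, and hence those of $D$, would be constant on $S(D)$. So $D'\prec E$. By exclusion, $E\prec D$ likewise implies $E\prec D'$. Thus $\prec$ is defined on equivalence classes.

Finally suppose $D\prec E\prec E'$. Then $S(D)\subset S(E')$, and the vectors of $E'$ are constant on $S(D)$. Either of the relations $E'\prec D$ and $E'\sim D$ would make the vectors of $D$ constant on $S(D)$. So $D\prec E'$.

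The classes are therefore partially ordered, and classes whose supports meet are comparable. Take the classes as nodes, and attach each $i\in\mathcal P$ to the least class whose support contains it. This gives a forest in which the populations below a node form its support.

*Step 3. The space of a node.* Let $W_v$ be the sum of the units in class $v$, and let $r_v$ be the number of its children. Distinct roots have disjoint supports, so the projections $N_v$ of their spaces $W_v$ on $\mathbb R^{\mathcal N}$ are orthogonal. Put $q_v=\dim N_v$.

Let $Z_v$ consist of the vectors whose Poisson part vanishes off the support of $v$ and is constant on each child, subject to one more condition. At a root the normal part lies in $N_v$. At an inner node the normal part is zero and $\sum p_id_i=0$. By Step 1, $W_v\subset Z_v$. The dimension of $Z_v$ is $r_v+q_v$ at a root and $r_v-1$ at an inner node. Hence
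$$n=\sum\dim W_v\le\sum\dim Z_v=|\mathcal P|+\sum q_v\le n.$$
So $W_v=Z_v$ for every $v$, and the $N_v$'s fill $\mathbb R^{\mathcal N}$. The space $Z_v$ is the one that is decomposed in the definition of a bilinear node, and the two inner products are proportional. If class $v$ is a unit made of two blocks, make $v$ a bilinear node with these blocks.

*Step 4. Classes of lines.* At a confocal node the level set $u_j=c$ is the hyperplane $F(c)=0$. By Proposition 2.1 the corresponding block is spanned by the vector of $Z_v$ that equals $1/(t_s-c)$ on child $s$ and, if $q=1$, has normal part $-1$. We must bring the lines $\mathbb Rd_1,\dots,\mathbb Rd_h$ of a class to this form. If $h=1$, then $Z_v$ is a line and any choice of the $t_s$'s will do.

Let $h\ge2$. For $j\ge2$ rescale $d_j$ so that the relation in (iii) reads $d_1d_j=(d_j-d_1)/c_j$, and put $c_1=0$. Let $t_s$ be the value of $1/d_1$ on child $s$. Then $d_j=1/(t_s-c_j)$ on child $s$, and all the $d_j$'s have the same normal part. Thus $q\le1$. The $c_j$'s are distinct because the $d_j$'s are independent. The $t_s$'s are distinct because the $d_j$'s span $Z_v$. If $q=1$, identify $N_v$ isometrically with $\mathbb R$ and rescale all the $d_j$'s together so that their normal part is $-1$.

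Let $M_s^0$ be the value of $M_s$ at $p$, and put $G(z)=\sum_sM_s^0/(t_s-z)+qz$. For $j\ne l$,
$$0=\langle d_j,d_l\rangle=\frac{G(c_j)-G(c_l)}{c_j-c_l}.$$
So the $G(c_j)$ have a common value $\gamma$.

- At an inner node $\gamma=0$, since $\sum p_id_{ji}=0$.
- At a root with $q=0$ we have $\gamma\neq0$, since $h=r$ and $G$ has only $r-1$ zeros. A common rescaling of the $t_s$'s and $c_j$'s makes $\gamma=1$.
- At a root with $q=1$, a common translation makes $\gamma$ equal to the value of $y$ at $p$.

In each case, after the children are ordered by the $t_s$'s, the $c_j$'s are exactly the zeros of (3.3) at $p$. This confocal node has the required blocks.

If all the original factors are scalar, all units are lines and no bilinear node occurs. □

Factorizations of the multinomial likelihood are defined in the same way, with the open simplex in place of $\mathcal M$.

COROLLARY 3.1. *Every factorization of the multinomial likelihood is derived from a tree of nested partitions of the cells in which the conditional probabilities at each node are parametrized as at a confocal or bilinear inner node.*

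PROOF. Adjoin the total mean as one more factor. This gives a Poisson factorization in which the constant vectors form a block $D$. Since $\mathbf 1e=e$, every other unit $E$ satisfies $E\prec D$. So $D$ is the only root, and it has one child. □

**4. The one-pass extremum problem.** Return to arbitrary populations. For fixed vectors $a_j$ and numbers $b_j$, consider the problem
$$\text{maximize }\ell(\mu;g)\quad\text{subject to}\quad\mu\in\mathcal C=\{\mu\in\mathcal M:a_j\cdot\mu\ge b_j,\ j=1,\dots,K\}.$$
Throughout this section $\mathcal C$ has nonempty interior, and no inequality can be deleted without changing $\mathcal C$. Let $H_j$ be the hyperplane on which the $j$th inequality is tight, and let $J(g)$ be the set of inequalities violated by $g$. Call $\mathcal C$ *one-pass* if, for every $g\in\mathcal M$, every m.l.e. over $\mathcal C$ is also an m.l.e. over $\mathcal M\cap\bigcap_{j\in J(g)}H_j$.

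Before stating Theorem 4.1 we give a necessary condition that holds for all populations.

PROPOSITION 4.1. *Let $\mathcal C$ be one-pass and let $p\in\mathcal C$. The vectors $a_j$ of the inequalities tight at $p$ are linearly independent, and any two of them satisfy*
$$\sum\nolimits_ia_{ji}a_{li}V_i(\mu_i)=0\qquad\text{for all }\mu\in\mathcal M\cap H_j\cap H_l.\tag{4.1}$$

PROOF. Let $\nu\in\mathcal C$ be near $p$, and let
$$g=\nu-V(\nu)\sum\lambda_ja_j,\tag{4.2}$$
where the $\lambda_j\ge0$ are small and the sum is over inequalities tight at $\nu$. Then $\nu$ is an m.l.e. over $\mathcal C$. To see this, choose a box $B$ around $p$ so small that $\ell(\cdot\,;g)$ is concave on $B$ for every $g\in B$. The gradient at $\nu$ is $-\sum\lambda_ja_j$, so $\nu$ is a maximizer over $\mathcal C\cap B$. The log likelihood of each population is strictly unimodal with mode $g_i$. Hence, as $g,\nu\to p$, the deficit $\ell(g;g)-\ell(\mu;g)$ stays bounded away from zero off $B$, while at $\mu=\nu$ it tends to zero.

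Let $j\neq l$ be tight at $p$. Since inequality $j$ cannot be deleted, there is a point of $\mathcal C$ at which it alone is tight. By convexity there are such points $\nu$ arbitrarily near $p$. For a fixed small $s>0$, the m.l.e. $\nu$ for $g=\nu-sV(\nu)a_j$ is not on $H_l$, so $g$ does not violate inequality $l$. Letting $\nu\to p$ gives $\langle a_j,a_l\rangle_p\le0$.

In a linear relation among the tight $a_j$'s, separate the positive and negative coefficients. The two sides are the same vector $w$, and $\langle w,w\rangle_p\le0$, so $w=0$. But $a_j\cdot(\mu-p)>0$ for all tight $j$ when $\mu$ is interior to $\mathcal C$. So the relation is trivial.

By independence, the points $\nu\in\mathcal C$ at which exactly $j$ and $l$ are tight form a nonempty open subset of $H_j\cap H_l$. At each of them $\langle a_j,a_l\rangle_\nu\le0$, by what was just proved. Suppose that this inequality is strict, and take $\lambda_j>0$ and $\lambda_l/\lambda_j>0$ small in (4.2). Then $J(g)=\{j\}$. But the gradient at the m.l.e. $\nu$ is not a multiple of $a_j$, so $\nu$ is not a maximizer on $H_j$. This contradiction proves (4.1) on an open subset of $\mathcal M\cap H_j\cap H_l$, and analyticity gives the rest. □

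THEOREM 4.1. *For Poisson and normal populations the following are equivalent.*

(i) *$\mathcal C$ is one-pass.*

(ii) *For every $g\in\mathcal M$ the hyperplanes $H_j$, $j\in J(g)$, have a common point $p\in\mathcal M$ such that, for distinct $j,l\in J(g)$,*
$$\langle a_j,a_l\rangle_p=0\qquad\text{and}\qquad a_ja_l\in\operatorname{span}(a_j,a_l).$$

(iii) *For every $g\in\mathcal M$ there is a forest system with confocal nodes in which the inequalities $j\in J(g)$ are bounds $u_j\ge c_j$ or $u_j\le c_j$ on distinct factors.*

*If all the $H_j$'s pass through one point of $\mathcal M$, then $\mathcal C$ is one-pass if and only if all its inequalities are such bounds in a single system.*

*Under these conditions, let $\hat u_j$ and $\hat y$ be the values of $u_j$ and $y$ at $g\in\mathcal M$. The m.l.e. is unique and is given by*
$$\mu_i^*=g_i\prod_j\frac{t_{j,i}-c_j}{t_{j,i}-\hat u_j}\quad(i\in\mathcal P),\qquad y^*=\hat y+\sum_j(c_j-\hat u_j).\tag{4.3}$$
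*The product is over the $j\in J(g)$ whose nodes lie above $i$, and $t_{j,i}$ is the constant of the child of that node containing $i$. The sum, at a root with $q=1$, is over the $j\in J(g)$ belonging to that root.*

PROOF. For $g\in\mathcal M$ the function $\ell(\cdot\,;g)$ is strictly concave with compact upper level sets. So it has a unique maximizer on each nonempty relatively closed convex subset of $\mathcal M$.

Assume (i), and let $p$ be the m.l.e. for $g$. It lies on all the $H_j$, $j\in J(g)$, so Proposition 4.1 applies. The left side of (4.1) is an affine function of $\mu$ with gradient $a_ja_l$. Its vanishing on $\mathcal M\cap H_j\cap H_l$ gives (ii).

Assume (ii). The lines $\mathbb Ra_j$, $j\in J(g)$, and the orthogonal complement $A_0$ of their sum form an admissible decomposition at $p$. All blocks other than $A_0$ are lines, so by Lemma A.1(a) the symmetric operators they induce on $A_0$ commute. Split off a common eigenline, and repeat. This yields an admissible decomposition into lines.

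By Proposition 3.1 and Theorem 3.1, this is the decomposition at $p$ of a forest system with confocal nodes. Let $c_j$ be the value of $u_j$ at $p$. Then $H_j$ is the hyperplane $F(c_j)=0$. Since $F$ increases on the range of $u_j$, we have $F(c_j)\le0$ exactly when $u_j\ge c_j$. This proves (iii).

Assume (iii). By Proposition 3.1 each $\ell_j$ is strictly unimodal with mode $\hat u_j$. Let $\mu^*$ be obtained from $g$ by replacing $\hat u_j$ by $c_j$ for $j\in J(g)$ and keeping the other factors. It is the m.l.e. both under the inequalities in $J(g)$ and under the corresponding equalities.

Suppose that $\mu^*$ violates another inequality $l$. Then some nearby point $g'$ violates all of $J(g)\cup\{l\}$. Apply (iii) to $g'$. By uniqueness, $\mu^*$ is given by the same replacement in the new system. That replacement leaves $u_l$ unchanged, so $g$ violates $l$, a contradiction. Thus $\mu^*\in\mathcal C$ and (i) holds. Formula (4.3) follows from (3.4) and (3.5).

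Finally, suppose that all the $H_j$'s pass through a point of $\mathcal M$ and that $\mathcal C$ is one-pass. The $a_j$'s are independent by Proposition 4.1, so some $g\in\mathcal M$ violates all the inequalities, and (iii) applies to it. The converse is contained in (iii). □

If some Poisson counts are zero, replace them by $\varepsilon$ and let $\varepsilon\downarrow0$. The added terms $\varepsilon\log\mu_i$ tend to zero on $\mathcal C$ and are at most $O(\varepsilon)$ on bounded sets. So every limit point of the estimates is an m.l.e. over the closure of $\mathcal C$.

To illustrate, take $w_i$ observations from the $i$th Poisson population. For this paragraph let $\mu_i$ and $g_i$ be population and sample means, let bars denote weighted averages of initial segments, and put $W_m=w_1+\dots+w_m$. Take a root with the single child $\{1,\dots,n\}$. Give each node $\{1,\dots,m\}$ the children $\{1,\dots,m-1\}$ and $\{m\}$, with $t=(0,1)$. Its factor is $u_m=W_{m-1}\bar\mu_{m-1}/(W_m\bar\mu_m)$, and the starshaped restriction $\mu_m\ge\bar\mu_{m-1}$ reads $u_m\le W_{m-1}/W_m$. Then (4.3) becomes
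$$\mu_i^*=\max(g_i,\bar g_i)\prod\nolimits_{m>i}\min(1,\bar g_m/\bar g_{m-1}),$$
which is Theorem 2.1 of Shaked (1979). His normal problem, apart from the sign condition on $\mu_1$, corresponds to childless roots that carry the weighted Helmert contrasts.

The next theorem concerns the remaining populations.

THEOREM 4.2. *Let $\mathcal C$ be one-pass, and let two of its inequalities be tight at a common point of $\mathcal C$. Then at most four populations that are neither Poisson nor normal have nonzero coefficients in both.*

PROOF. Let $I$ be the set of these populations. Let $L$ be the projection on $\mathbb R^I$ of the direction space of $H_j\cap H_l$, so that $\dim L\ge|I|-2$. Let $I'\subset I$ be the set of coordinates that do not vanish identically on $L$. For $i\in I$ the zeros of $V_i''$ are isolated. Hence there is a point of $\mathcal M\cap H_j\cap H_l$ at which $V_i''(\mu_i)\ne0$ for all $i\in I'$.

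Differentiating (4.1) twice there shows that the nondegenerate form $\sum_{I'}a_{ji}a_{li}V_i''x_i^2$ vanishes on $L$. Thus $|I|-2\le\dim L\le|I'|/2\le|I|/2$. □

**5. Discussion.** A factorization says that the graph of $\kappa$ is a vector sum of manifolds of lower dimension. Independence already provides one such representation, so we have been asking when there is a second. Hypersurfaces with two representations as sums of curves were studied by Lie and Wirtinger under general position assumptions; see Little (1983). Relation (2.5) is an analogue of the Reiss relation of that theory. The statistical problem requires the degenerate cases as well, and the starshaped factorization is one of them.

For a single family with variance function $V$, consider the starshaped restrictions $\mu_3\ge\bar\mu_2$ and $\mu_4\ge\bar\mu_3$. Condition (4.1) reads
$$V(\bar\mu_2)=[w_1V(\mu_1)+w_2V(\mu_2)]/W_2,$$
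which forces $V$ to be affine. As a by-product, the rule that Shaked conjectured for the geometric and gamma problems cannot hold for all $g$ when $n\ge4$.

Two matters are left open. For populations other than Poisson and normal we have given necessary conditions for the one-pass property, but not a list of the restrictions that have it. Also, populations with more than one unknown parameter, such as normal populations with unknown variances, are not covered by Theorem 2.1.

**6. A numerical example and an application.** Let four Poisson means be restricted by
$$15\mu_1\ge15\mu_2+5\mu_3+3\mu_4,\qquad\mu_1+3\mu_2\ge3\mu_3+\mu_4,\qquad3\mu_1+5\mu_2+15\mu_3\ge15\mu_4.$$
Every inequality involves every mean, so there is no nesting of the starshaped kind. Nevertheless these are the bounds $u_1\ge-2$, $u_2\ge0$, $u_3\ge2$ at one confocal inner node with $t=(-3,-1,1,3)$.

For the counts in Table 6.1 the zeros of $\sum g_i/(t_i-z)$ are $-5/2$, $1/2$ and $3/2$. The first and third bounds are violated, and (4.3) multiplies $g_i$ by
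$$\frac{(t_i+2)(t_i-2)}{(t_i+5/2)(t_i-3/2)}.$$

TABLE 6.1. *The restricted estimate of four Poisson means.*

| $i$ | $t_i$ | $g_i$ | multiplier | $\mu_i^*$ |
|---|---|---|---|---|
| 1 | −3 | 63 | 20/9 | 140 |
| 2 | −1 | 135 | 4/5 | 108 |
| 3 | 1 | 21 | 12/7 | 36 |
| 4 | 3 | 165 | 20/33 | 100 |
| Total | | 384 | | 384 |

As a check, the Kuhn–Tucker conditions hold with Lagrange multipliers $7/240$, $0$ and $3/80$.

The confocal factors have a direct meaning in reliability theory. Suppose that a stock of spare components contains $r$ types, with known exponential failure rates $0<t_1<\dots<t_r$, in unknown proportions $m_s$. A failed component is replaced by one drawn at random. The survival function of a component has Laplace transform $F(-z)$, with $F$ as at an inner node. The renewal density therefore has transform $1/[zF(-z)]-1$, and is a constant plus a linear combination of the functions $e^{-u_jx}$.

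Thus the $u_j$'s are the rates at which the replacement process approaches equilibrium. If the types of a sample of components are observed, these rates factorize the multinomial likelihood. Given a one-sided bound $c_j\in(t_j,t_{j+1})$ on each of any number of them, the m.l.e. of the proportions is given by (4.3).

## APPENDIX

This Appendix contains the identity used in Theorem 2.1 and the lemma used in Theorems 3.1 and 4.1.

*Identity A.1.* In a factorization with two factors, at every point and for all $a\in A_1(u)$ and $b\in A_2(u)$,
$$\sum\nolimits_iV_i^2V_i''a_i^2b_i^2=0.\tag{A.1}$$

PROOF. Use the analytic form (2.3). Move the two factors along smooth curves, so that $\theta=\theta^0+\xi(s)+\eta(t)$ with $\xi'(0)=a$ and $\eta'(0)=b$. The mixed derivatives of $\kappa$ in $s$ and $t$ vanish. Note that $\kappa_i'''=V_iV_i'$ and $\kappa_i''''=V_iV_i'^2+V_i^2V_i''$. Put
$$x_i=V_i'a_i^2+\xi_i''(0),\qquad z_i=V_i'b_i^2+\eta_i''(0).$$
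Direct differentiation at $s=t=0$ gives
$$\kappa_{sst}=\langle x,b\rangle,\qquad\kappa_{stt}=\langle a,z\rangle,\qquad\kappa_{sstt}=\langle x,z\rangle+\sum\nolimits_iV_i^2V_i''a_i^2b_i^2.$$
The first expression vanishes for every choice of the second curve, so $x\in A_2^\perp=A_1$. Similarly $z\in A_2$. Thus $\langle x,z\rangle=0$, and the third expression gives (A.1). □

Now consider an admissible decomposition, in the notation of Section 3. For a block $C$ and a vector $x$ in the sum of the other blocks, let $T_x^Cc$ be the projection of $xc$ on $C$, for $c\in C$. The operator $T_x^C$ is symmetric and depends linearly on $x$.

LEMMA A.1. (a) *If $a$ and $b$ belong to two distinct blocks other than $C$, then*
$$T^C_{ab}=T^C_aT^C_b=T^C_bT^C_a.\tag{A.2}$$
*If a subspace of $C$ is invariant under all the $T_x^C$, then splitting $C$ into this subspace and its orthogonal complement preserves admissibility.*

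(b) *If no block has a proper nonzero invariant subspace, the blocks of dimension at least two can be paired so that (3.6) holds, the units being the one-dimensional blocks and the sums of the pairs.*

PROOF. (a) Let $a\in A$, $b\in B$ and $c\in C$. By (3.2), $bc=T_b^Cc+b'$ with $b'\in B$, and $ab'\in A+B$. Projecting $(ab)c=a(bc)$ on $C$ gives (A.2). After a split $C=C_1\oplus C_2$, the only new conditions are $\langle xc_1,c_2\rangle=0$, and these hold by invariance.

(b) Say that a block $A$ *moves* a block $C$ if $T_a^C$ is not a scalar for some $a\in A$. A line is moved by no block, and every larger block is moved by at least one.

We first show that at most one block moves $C$. Omit the superscript, and suppose that $T_a$ and $T_b$ are not scalars, where $a\in A$, $b\in B$ and $A\ne B$. A symmetric operator that commutes with all the $T_x$ is a scalar, since its eigenspaces are invariant. By (A.2) there are therefore $\tilde a\in A$ and $\tilde b\in B$ with nonzero commutators
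$$R=[T_{\tilde a},T_a],\qquad R'=[T_{\tilde b},T_b].$$
The existence of $\tilde a$ uses only the fact that $A$ moves $C$. So any block that moves another has dimension at least two.

Write $ab=a'+b'$ with $a'\in A$ and $b'\in B$. Then $T_aT_b=T_{a'}+T_{b'}$. Taking the commutator with $T_{\tilde a}$ and then with $T_{\tilde b}$ gives $RR'=0$. Consider the subspace
$$\{c\in C:RT_{a_1}\cdots T_{a_h}c=0\text{ for all }h\ge0\text{ and }a_1,\dots,a_h\in A\}.$$
By (A.2) it is invariant under all the $T_x$ and contains the range of $R'$. So it equals $C$, and $R=0$, a contradiction.

Next let $A$ move $C$, and let $B$ be any third block. Then $T_b^C=\psi(b)I$ for $b\in B$. Let $A^0$ be the proper subspace of those $a\in A$ for which $T_a^C$ is a scalar. Since $ab=T_b^Aa+b'$ with $b'\in B$, (A.2) gives
$$T_b^Aa-\psi(b)a\in A^0\qquad\text{for all }a\in A,\ b\in B.\tag{A.3}$$
If $B$ moved $A$, it would be the only block to do so, and by (A.3) $A^0$ would be invariant under all the $T_x^A$. Then $A^0=\{0\}$, and (A.3) would make every $T_b^A$ a scalar, a contradiction. So $T_b^A$ is a scalar. Since $A^0\ne A$, (A.3) shows that this scalar is $\psi(b)$.

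The block $A$ has dimension at least two, so some block moves it, and this can only be $C$. Thus the blocks of dimension at least two fall into pairs that move each other. A vector from any other block induces the same scalar on both members of a pair. Hence, for distinct units $D$ and $E$, the component of $de$ in $D$ is $\psi_D(e)d$ and its component in $E$ is $\psi_E(d)e$. By (3.2) there are no other components. This is (3.6). □
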